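# When Can Server Learning Replace Data Sharing? Minimax Rates for Federated Learning with a Small Common Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small representative dataset can help Federated Learning (FL) on non-IID data in two ways: it can be shared with the clients, or the server can keep it and learn from it. Mai, La and Zhang suggested that the second option makes the first unnecessary. We test this against all protocols with bounded communication. For convex losses in high dimension, we determine the minimax error of both options up to logarithmic factors. They are equivalent when the losses are sufficiently smooth or the clients are highly heterogeneous. In general, sharing $n_0$ samples can be better by a factor of $n_0^{1/4}$, and never by more. A polynomial separation also holds for smooth nonconvex losses.

## I. Introduction

In FL, a server trains a model on data that remain at the clients. When the clients have different distributions, training may take many communication rounds. One remedy is to collect a small dataset $\mathcal D_0$ of $n_0$ samples that represents all clients. This paper asks where that dataset should be placed.

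**Background:** Three lines of work bear on the question.

- *Using a small dataset:* Zhao et al. [2] give $\mathcal D_0$ to every client, which we call Data Sharing (DS). Mai, La and Zhang [1] train on it at the server, which we call Server Learning (SL). They prove convergence for their algorithm, FSL, and find that it outperforms the method of [2] in experiments.
- *Statistical preconditioning:* Samples held by one machine can reduce the number of full gradients needed [3], [4]. For smooth, strongly convex finite sums, Jin et al. [5] show that the same samples can be reused throughout an accelerated method. These results are upper bounds and do not compare placements.
- *Lower bounds:* The closest result is that of Arjevani and Shamir [6], who split a chain-like function between two machines. Their multi-round bounds restrict the iterates to certain linear spans and involve no common dataset. Woodworth and Srebro [7] use orthogonal copies of chains to bound the oracle complexity of finite sums.

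**Motivation:** The argument in [1] against sharing is that DS only adds the loss on $\mathcal D_0$ to the objective, and the server can handle that term itself. However, the same objective can require different amounts of communication, depending on who knows its terms. We ask whether some improvement of FSL can always match the best use of shared data. We know of no earlier result that answers this.

**Contributions:** Suppose that a fraction $1-\alpha$ of all data follows a core distribution, and the rest is specific to individual clients.

- For convex Lipschitz losses whose samples are too long to transmit, the best errors after $T$ rounds are, up to logarithms,
$$\text{SL: }\ \frac1T\min\Big\{\alpha,\frac1{\sqrt{n_0}}\Big\},\qquad \text{DS: }\ \frac1T\min\Big\{\alpha,\sqrt{\frac\alpha{n_0}}\Big\}.$$
Thus one shared sample is worth $1/\alpha$ server samples. The lower bounds allow arbitrary randomized protocols and unlimited local computation.
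- We also determine the dependence on smoothness. The gap vanishes for sufficiently smooth convex losses, which confirms the suggestion of [1] in that regime.
- When the specific data sit on a minority of the clients, we determine the dependence on the communication budget. A polynomial gap remains even if a sample is no longer than a model.
- For smooth nonconvex losses, two rounds with DS reach a gradient norm that requires polynomially many rounds with SL. We do not obtain the sharp exponent here.

Section II gives the model and an algorithm, and Section III states the results. Examples follow in Section IV and conclusions in Section V. All proofs are in the Appendix.

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change from line to line.

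## II. Problem Formulation and Our Approach

### A. Problem Formulation

A sample is a string $s\in\{0,1\}^b$. The loss $\ell(x,s)$ of a model $x\in\mathbb R^d$ is known to everyone. We write $b=\infty$ when any finite sample space is allowed. Client $i\in[N]$ has distribution
$$P_i=(1-\alpha_i)P+\alpha_iQ_i,$$
where $P$ is the *core* distribution and $Q_i$ is *specific* to the client. The weights $\alpha_i\in[0,1]$ are public, and $\alpha>0$ is their average. Each client knows the components that have positive weight in its own distribution.

Equal weights give a population analogue of the partial-similarity split of [8]. Weights in $\{0,1\}$ describe identical clients together with a minority of arbitrary ones. With $Q=\sum_i\alpha_iQ_i/(\alpha N)$, the objective is
$$F(x)=\frac1N\sum_{i\in[N]}\mathbb E_{P_i}\ell(x,s)=(1-\alpha)\,\mathbb E_P\ell(x,s)+\alpha\,\mathbb E_Q\ell(x,s).$$

The dataset $\mathcal D_0$ consists of $n_0\ge1$ independent draws from $(1-\alpha)P+\alpha Q$. Each is marked as core or specific, as happens when the two kinds have different labels. Under SL only the server sees $\mathcal D_0$. Under DS everyone sees it before training.

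A *protocol* has $T$ rounds. In each, the server broadcasts a message and some clients reply. The broadcasts and public random coins determine who replies. Messages are self-delimiting, and their total length is at most $W$ bits. Computation and memory are unlimited. At the end, the server outputs $\hat x$. This model includes FSL, with any tuning, at any finite precision.

We use the abbreviations
$$w=W/b,\qquad \Lambda=\log_2(W+n_0+1/\alpha),\qquad N'=1+|\{i:\alpha_i>0\}|.$$
Thus $w$ is the budget measured in samples.

### B. Leader Algorithm

One party, the *leader*, writes $F=h+\beta\,\mathbb E\ell(\cdot,s)$. It knows $h$ exactly and holds $m$ independent samples for the second term. There are two choices.

1. The server leads, with $h=0$, $\beta=1$ and the samples in $\mathcal D_0$.
2. A client that knows $P$ leads, with $h=(1-\alpha)\mathbb E_P\ell$ and $\beta=\alpha$. It first receives $\lfloor w/4\rfloor$ draws from $Q$ through the server, with public coins selecting the donors. Under DS it also uses the specific samples in $\mathcal D_0$.

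Algorithm 1 treats 1-Lipschitz convex losses on the unit ball $\mathcal X$. It combines known tools: smoothing as in [7], proximal SVRG [9], and the idea from [5] of perturbing accurate proximal steps so that samples can be reused.

Let $L$ be the smoothness of the loss, possibly infinite, and put $L'=\min\{L,T\sqrt{m+1}\}$. Let $\tilde\ell=\ell$ if $L'=L$. Otherwise, let $\tilde\ell$ be the $L'$-smooth Moreau envelope of $\ell$. Define $g_s=\beta\tilde\ell(\cdot,s)$, $g=\mathbb Eg_s$, and
$$H=\beta L',\quad J=\lceil C\Lambda\rceil,\quad q=\Big\lfloor\frac mJ\Big\rfloor,\quad \lambda=\frac{32H}{\max\{q,1\}},\quad \eta=\frac1{8H},\quad I=\Big\lfloor\frac{T-2}{2J}\Big\rfloor-1.$$

**Algorithm 1: Leader algorithm**

1. Form $J$ disjoint batches of $q$ samples. Set $x_0=u_0=0$.
2. For $i=1,\dots,I$, obtain $x_i$ by rounding $\mathrm{PROX}(u_{i-1})$ to a grid of mesh $2^{-4\Lambda}$ with a fresh uniform shift. Set $u_i=x_i+\frac{i-1}{i+2}(x_i-x_{i-1})$.
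3. Output $\mathrm{PROX}(x_I)$.

$\mathrm{PROX}(u)$: Let $r=h+\frac\lambda2\|\cdot-u\|^2$ on $\mathcal X$ and $r=\infty$ elsewhere. Start from $y=0$, do the following for each batch $(s_0,\dots,s_{q-1})$, and return the last $y$.

- Obtain $\nabla g(y)$ from the clients.
- If $q<4$, replace $y$ by the minimizer of $\langle\nabla g(y),\cdot\rangle+r$.
- If $q\ge4$, replace $y$ by a uniformly chosen one of $y_0,\dots,y_{q-1}$, where $y_0=y$ and
$$y_{j+1}=\operatorname{prox}_{\eta r}\big(y_j-\eta[\nabla g_{s_j}(y_j)-\nabla g_{s_j}(y)+\nabla g(y)]\big).$$

## III. Complexity Results

### A. Why the Placement Matters

We begin with an informal account. The server estimates $\nabla F$ at a given point with error of order $n_0^{-1/2}$. A client that knows the core has error of order $\alpha$. A party with both kinds of knowledge needs to estimate only the specific part, from about $\alpha n_0$ samples, so its error is $\sqrt{\alpha/n_0}$.

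DS creates such a party. The lower bounds show that a few rounds of interaction cannot substitute for it.

### B. Convex Losses

**Assumption 1.** We have $\alpha\le1/2$ and $\max_i\alpha_i\le\frac12\sum_i\alpha_i$.

The second condition says that no client holds more than half of the specific data.

**Assumption 2.** Each $\ell(\cdot,s)$ is convex, $G$-Lipschitz and $L$-smooth, where $G/D\le L\le\infty$. The output lies in $\mathcal X=\{\|x\|\le D\}$, and its error is $\mathbb EF(\hat x)-\min_{\mathcal X}F$.

Let $\mathcal E_{\rm SL}$ and $\mathcal E_{\rm DS}$ be the minimax errors: the supremum over losses, of the infimum over protocols, of the supremum over distributions. Define
$$\psi(r)=\min\{Gr,Lr^2\},\qquad \Phi(\beta,m)=\beta\,\psi\Big(\frac D{T\sqrt m}\Big).$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $T\ge C\Lambda$ and $W\ge CN'Td\Lambda$. Then*
$$\mathcal E_{\rm SL}\le C\Lambda^3\min\{\Phi(1,n_0),\Phi(\alpha,1+w)\},\qquad \mathcal E_{\rm DS}\le C\Lambda^3\,\Phi(\alpha,1+w+\alpha n_0).$$

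*Proof:* See Appendix A.

Our main result is that neither bound can be improved beyond logarithms.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\min\{b,W\}\ge d\ge C(n_0+w)T^4\Lambda^4$. Let $\hat w=1+\Lambda^2w$. Then*
$$\mathcal E_{\rm DS}\ge c\,\Phi(\alpha,\hat w+\alpha n_0).$$
*If, in addition, either $b=\infty$ or all $\alpha_i\in\{0,1\}$, then*
$$\mathcal E_{\rm SL}\ge c\min\{\Phi(1,n_0),\Phi(\alpha,\hat w)\}.$$

*Proof:* See Appendix B.

**Corollary 1.** *Under all conditions of Theorems 1 and 2, the following hold up to powers of $\Lambda$.*

1. *The ratio $\mathcal E_{\rm SL}/\mathcal E_{\rm DS}$ is at most $\min\{\alpha^{-1/2},n_0^{1/4}\}$.*
2. *It equals $1$ if $LD\le GT$ or $\alpha n_0\le1+w$.*
3. *It equals $\min\{\alpha^{-1/2},\sqrt{\alpha n_0/(1+w)}\}$ if $L=\infty$ and $\alpha n_0\ge1+w$.*

Three remarks are in order. First, the SL rate is the better of two rates. One ignores the similarity of the clients, and the other ignores $\mathcal D_0$. No protocol combines the two advantages.

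Second, when $\alpha$ is a constant, sharing gains at most logarithmic factors. This is consistent with the strongly non-IID experiments of [1].

Third, the data that DS distributes cannot be replaced by a short summary. For $L=\infty$ and polynomially small $\alpha$, an SL protocol that matches DS in the regime of a gap needs $w$ of order $\alpha n_0$, up to logarithms. That is the size of the specific part of $\mathcal D_0$.

### C. Smooth Nonconvex Losses

We now use the loss class and error criterion of [1]. Without convexity, smoothness no longer closes the gap.

**Assumption 3.** Each $\ell(\cdot,s)$ is $L$-smooth, $F(0)-\inf F\le\Delta$, and $b=\infty$. The error is $\mathbb E\|\nabla F(\hat x)\|^2$.

Denote the minimax errors by $\mathcal G_{\rm SL}$ and $\mathcal G_{\rm DS}$.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold. If $T\ge2$ and $W\ge CN'd\Lambda$, then*
$$\mathcal G_{\rm DS}\le\frac{CL\Delta\,\alpha}{\sqrt{1+\alpha n_0}},\qquad \mathcal G_{\rm SL}\le CL\Delta\min\{\alpha,n_0^{-1/2}\}.$$
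*If $W\ge d\ge CT^{14}\Lambda$, then*
$$\mathcal G_{\rm SL}\ge\frac{cL\Delta}{T^{26}\Lambda}\min\{\alpha,n_0^{-1/2}\}.$$

*Proof:* See Appendix F.

The hard instances have bounded gradient dissimilarity and variance, as [1] assumes. The two SL bounds agree up to logarithms when $T$ is polylogarithmic. We have not optimized the power of $T$.

## IV. Examples

Take $d=n_0^3$ and $W=Td\,\mathrm{polylog}(n_0)$, which allows model-sized messages in every round. The statements below follow by substitution into the theorems.

### A. Scenario 1

There are two clients with $\alpha_1=\alpha_2=n_0^{-1/2}$, and $b=\infty$. For convex Lipschitz losses, DS reaches error $GDn_0^{-3/4}$ in polylogarithmically many rounds. The best SL protocol needs $n_0^{1/4}$ rounds, up to logarithms.

For smooth nonconvex losses, DS reaches squared gradient norm $CL\Delta n_0^{-3/4}$ in two rounds. SL needs at least $n_0^{1/104-o(1)}$ rounds.

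### B. Scenario 2

Now let $b=d$, so that every message can carry a raw sample. Among $N=2n_0^{2/5}$ clients, two have $\alpha_i=1$ and the others have $\alpha_i=0$. For convex Lipschitz losses, DS reaches error $GDn_0^{-7/10}$ in polylogarithmically many rounds. The best SL protocol needs $n_0^{1/5}$ rounds, up to logarithms.

## V. Conclusions

In the convex minimax sense, server learning can replace data sharing for sufficiently smooth losses and for highly heterogeneous clients. It cannot do so in general when the clients have a large common core, and no modification of FSL removes this gap.

Our hard losses are constructed for the purpose, and the results do not predict the ranking of particular algorithms on particular datasets. The sharp dependence on $T$ for nonconvex losses remains open.

## References

[1] V. S. Mai, R. J. La, T. Zhang. Federated learning with server learning: Enhancing performance for non-IID data. arXiv:2210.02614.

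[2] Y. Zhao, M. Li, L. Lai, N. Suda, D. Civin, V. Chandra. Federated learning with non-IID data. arXiv:1806.00582.

[3] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.

[4] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML, 2020.

[5] Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Reusing samples in variance reduction. arXiv:2509.02526.

[6] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[7] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[8] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[9] L. Xiao, T. Zhang. A proximal stochastic gradient method with progressive variance reduction. SIAM J. Optim., 2014.

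[10] M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS, 2011.

[11] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.

[12] M. Pătraşcu, M. Thorup. The power of simple tabulation hashing. J. ACM, 2012.

[13] M. Bellare, D. Kane, P. Rogaway. Big-key symmetric encryption: Resisting key exfiltration. CRYPTO, 2016.

[14] E. Viola, A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. Combinatorica, 2009.

[15] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.

[16] X. Mao, G. Yang, J. Zhang. Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. ITCS, 2025.

[17] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

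## Appendix: Proofs

We use two standard facts.

**Lemma 1** ([10, Proposition 2]). *Let $e$ be convex and $\lambda$-smooth with minimizer $x^*$. Suppose $u_0=x_0$,*
$$x_i=u_{i-1}-\nabla e(u_{i-1})/\lambda+\xi_i,\qquad u_i=x_i+\tfrac{i-1}{i+2}(x_i-x_{i-1}).$$
*Then*
$$e(x_I)-e(x^*)\le\frac{2\lambda}{(I+1)^2}\Big(\|x_0-x^*\|+2\sum_{i\le I}i\|\xi_i\|\Big)^2.$$

**Lemma 2.** *Let $\mathcal V$ be finite with $|\mathcal V|\ge2$, and let $d_0=\lceil4\mu^{-2}\ln|\mathcal V|\rceil$. There are codewords $\varphi(v)\in\{\pm d_0^{-1/2}\}^{d_0}$ with $|\langle\varphi(v),\varphi(v')\rangle|\le\mu$ for all $v\ne v'$.*

Lemma 2 follows by choosing random signs and applying Hoeffding's inequality and a union bound.

### A. Proof of Theorem 1

Rescale so that $G=D=1$, and put $\kappa=2^\Lambda$. Then $T,d,m+1,1/H\le\kappa$, and
$$\Phi_0:=\Phi(\beta,m+1)=\frac H{(m+1)T^2}\ge\kappa^{-4}.$$
Smoothing, when used, changes $F$ by at most $\beta/(2L')=\Phi_0/2$. We show that Algorithm 1 has error $O(\Lambda^3\Phi_0)$.

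*One call of PROX.* Fix $u$ independently of the samples, and let $z=z(u)$ minimize $g+r$. If $q<4$, each update multiplies $\|y-z\|$ by at most $H/\lambda\le1/2$.

For $q\ge4$, define
$$B(y)=\langle y-z,\nabla g(y)-\nabla g(z)\rangle,\qquad V(y)=\|y-z\|^2+B(y)/\lambda.$$
Cocoercivity gives $\mathbb E_s\|\nabla g_s(y)-\nabla g_s(z)\|^2\le HB(y)$. Hence the gradient estimate at step $j$ has mean squared distance at most $2H(B(y_j)+B(y))$ from $\nabla g(z)$.

The map $\operatorname{prox}_{\eta r}$ is $(1+\eta\lambda)^{-1}$-Lipschitz and sends $z-\eta\nabla g(z)$ to $z$. With $a_j=\mathbb E\|y_j-z\|^2$, conditionally on $y$, we obtain
$$(1+\eta\lambda)a_{j+1}\le a_j-\eta\,\mathbb EB(y_j)+\tfrac\eta4B(y).$$
Sum over $j<q$ and use $\eta\lambda=4/q\le1$. The next point $y^+$ satisfies
$$\mathbb EV(y^+)\le\frac{1+\eta\lambda}{q\eta\lambda}\|y-z\|^2+\frac{B(y)}{4\lambda}\le\tfrac12V(y).$$

For finite precision, transmit gradients with error at most $\zeta$, and round each new $y$ toward zero with error at most $\zeta$. The inner steps are nonexpansive in $y_j$, so these errors move $y^+$ by at most $(1+q\eta+1/\lambda)\zeta$. The function $V$ is $O(\kappa)$-Lipschitz and $O(\kappa)$-bounded on $\mathcal X$. Thus $\zeta=\kappa^{-C}$ and $J=\lceil C\Lambda\rceil$ give
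$$\mathbb E\|\mathrm{PROX}(u)-z(u)\|^2\le\kappa^{-25}.\tag{1}$$

*Reusing the samples.* Consider an ideal run with the same grid shifts, in which $z(u)$ replaces $\mathrm{PROX}(u)$. Its centers are independent of the samples. By (1) and a union bound, except with probability $3\kappa^{-4}$:

- at every ideal center, $\mathrm{PROX}$ has error at most $\kappa^{-10}$;
- every ideal point that is rounded lies farther than $\kappa^{-10}$ from the boundary of its rounding cell.

On this event, induction shows that the real and ideal sequences $(x_i,u_i)$ coincide.

Apply Lemma 1 to
$$e(u)=\min_{x\in\mathcal X}\Big\{h(x)+g(x)+\frac\lambda2\|x-u\|^2\Big\},$$
with $\|\xi_i\|\le\sqrt d\,\kappa^{-4}$. Since $(h+g)(z(x_I))\le e(x_I)$, the point $z(x_I)$ has smoothed error at most $8\lambda/(I+1)^2=O(J^3\Phi_0)$. The exceptional event and the last inexact call add $O(\kappa^{-4})$.

*Accounting.* Each gradient takes at most two rounds and $O(N'd\Lambda)$ bits. The initial samples take two rounds and at most $W/2$ bits. The two choices of leader give the SL bound.

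Under DS, $m=\lfloor w/4\rfloor+X$ with $X\sim\mathrm{Bin}(n_0,\alpha)$. Since $\mathbb E(1+X)^{-1}\le1/(\alpha n_0)$,
$$\mathbb E\frac1{m+1}\le\frac C{1+w+\alpha n_0}.\tag{2}$$
The function $a\mapsto\psi(\sqrt a)$ is concave, so Jensen's inequality gives the DS bound. ∎

### B. Proof of Theorem 2

We reduce from pointer chasing [11]. A *chain* consists of maps $\pi_1,\dots,\pi_k$ between subsets of a finite set $\mathcal V$, called its *layers*. It has a public start $v_0$ and the path $v_j=\pi_j(v_{j-1})$. We always have $4\le k\le4T$.

*Encoding one chain.* Apply Lemma 2 with $\mu=1/(8k)$. For $y=(y_1,\dots,y_k)\in(\mathbb R^{d_0})^k$, define
$$K_1=\{y:y_1=\varphi(v_1)\},\qquad K_j=\big\{y:(y_{j-1},y_j)\in\operatorname{conv}\{(\varphi(v),\varphi(\pi_j(v)))\}_v\big\}\quad(j\ge2).$$
The set $K_j$ depends only on $\pi_j$.

**Lemma 3.** *If $\sum_j\operatorname{dist}^2(y,K_j)\le1/(128k)$, then for each $j$, the state $v_j$ uniquely maximizes $\langle y_j,\varphi(v)\rangle$.*

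*Proof:* Put $\delta_j=\operatorname{dist}(y,K_j)$ and $a_j=\langle y_j,\varphi(v_j)\rangle$. The linear functional $a_j-a_{j-1}$ is at least $-2\mu$ at each point generating $K_j$. Therefore $a_j\ge a_{j-1}-2\mu-\sqrt2\delta_j$. Also $a_1\ge1-\delta_1$. Cauchy–Schwarz gives $a_j\ge1-\frac14-\frac18=\frac58$.

The vector $y_j$ is within $\delta_j$ of the convex hull of the codewords. For $v\ne v_j$, this gives
$$\langle y_j,\varphi(v)+\varphi(v_j)\rangle\le1+\mu+2\delta_j<\tfrac54.$$
Hence $\langle y_j,\varphi(v)\rangle<\frac58$. ∎

*The loss.* Take $m$ chains and write $x=\frac D{\sqrt{mk}}(y^1,\dots,y^m)$, ignoring any unused coordinates. Divide the layers into two or three *sides*, none containing consecutive layers. For side $\sigma$, divide the chains into $\nu_\sigma$ equal blocks.

A sample names a side and a block, and describes the corresponding maps. Its loss is $\mathrm{Hub}(\operatorname{dist}(x,K))$, where $K$ is the convex set on which all the corresponding constraints $K_j$ hold, and
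$$\mathrm{Hub}(r)=\begin{cases}Lr^2/2,& r\le G/L,\\ Gr-G^2/(2L),& r>G/L.\end{cases}$$
For $L=\infty$ we take $\mathrm{Hub}(r)=Gr$. For finite $L$, this loss is a Moreau envelope of $G\operatorname{dist}(\cdot,K)$. In both cases it satisfies Assumption 2, and $\mathrm{Hub}\ge\psi/2$. All other strings have zero loss.

Give side $\sigma$ total probability $\beta_\sigma$, uniform over its blocks. The true paths give a point of $\mathcal X$ with $F=0$.

Suppose the rule in Lemma 3 decodes a chain incorrectly. Then the squared distances on one side sum to more than $1/(384k)$, and we charge the chain to that side. Constraints on one side involve disjoint coordinates. So a block in which a fraction $p$ of the chains is charged to $\sigma$ has loss at least
$$\frac12\psi\Big(\frac{\sqrt p\,D}{20k\sqrt{\nu_\sigma}}\Big)\ge\frac p2\psi\Big(\frac D{20k\sqrt{\nu_\sigma}}\Big).$$
Consequently, if at most half of the chains are decoded correctly in expectation, then
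$$\mathbb EF(\hat x)\ge c\min_\sigma\Phi(\beta_\sigma,\nu_\sigma).\tag{3}$$

*Two communication bounds.* To handle short samples, we need chains that remain hard when the communication nearly equals their description length. Let $\mathcal V=\mathbb Z_M^t$. A *table* $\tau$ has $tM$ cells, each holding an element of $\mathcal V$, and defines
$$\pi_\tau(u_1,\dots,u_t)=\sum_{l=1}^t\tau(l,u_l).$$
This is simple tabulation [12]. Reading several cells to withstand partial leakage is also used in big-key cryptography [13]. A *tabulated chain* uses one table for all odd layers and another for all even layers.

**Lemma 4.** *Let $M\ge8$, $k=r+2$ and $t=\lceil\log_2k\rceil+1$. Alice holds the odd tables and Bob the even tables of $m'$ chains, all independent and uniform. They deterministically exchange $r$ self-delimiting messages of total length at most $W$. The expected number of chains whose entire path Bob then guesses is at most*
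$$\frac{8(W+2r)}{tM}+\frac{m'}8.$$

In a *tree chain*, $\mathcal V$ is the $M$-ary tree of depth $k$ with root $v_0$. The map $\pi_j$ sends each node of depth $j-1$ to one of its children. The next lemma is a version of the theorem of Viola and Wigderson [14].

**Lemma 5.** *Let $M=16k^3W$. Fix a set $Z$ of internal nodes and their pointers, and choose all other pointers independently and uniformly. Player $j\in[k]$ sees every layer except $\pi_j$. Players $1,\dots,k-1$ broadcast $W$ bits each, in this order, and player $k$ guesses $v_k$. The probability that the guess is correct and the path avoids $Z$ is at most $1/8$.*

These lemmas are proved in Appendices C and D.

By Assumption 1, the clients can be split into two groups, each carrying at least a third of the specific data. In each case below, we condition on the protocol's coins and on the side and block of every sample in $\mathcal D_0$. These are independent of the maps.

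*Case 1: DS.* Use tabulated chains with $r=2T$, and set
$$\nu=\lceil C\hat w\rceil,\qquad m=\nu+\lceil8\alpha n_0\rceil,\qquad M=\lceil320W/(mt)\rceil.$$
The core has zero loss. The specific data of the first group form the odd side, and those of the second group form the even side. Each side has $m$ blocks.

The hypotheses give $T,mt\le d\le W$. Thus $M\ge8$, and a table takes $O(\Lambda^2W/m)$ bits. A sample containing up to $m/\nu$ tables and an $O(\log m)$-bit header therefore fits in $b$ bits. The dimension used is $mkd_0=O(mT^3\Lambda^2)\le d$.

Call a chain *exposed* if one of its samples is in $\mathcal D_0$, and fix both tables of every exposed chain. This makes $\mathcal D_0$ public. At most $m/8$ chains are exposed in expectation.

Let Alice simulate the first group, and let Bob simulate everyone else. By Lemma 4, at most $m/4$ further chains are decoded in expectation. Both sides have weight at least $\alpha/3$, so (3) gives the DS bound.

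*Case 2: SL with $\alpha_i\in\{0,1\}$.* Keep $\nu$ and the formula for $M$, but take $m=\nu\lceil8n_0/\nu\rceil$. The core is the odd side, with $m$ blocks. The specific data form the even side, with only $\nu$ blocks. The length and dimension checks are unchanged.

Expose only those chains whose core sample is in $\mathcal D_0$. There are at most $m/8$ of them. Alice simulates the clients with $\alpha_i=0$. Bob simulates the other clients and the server. He can do so because he knows every even table, and Alice does not need $\mathcal D_0$. Lemma 4 and (3) give
$$\mathbb EF(\hat x)\ge c\min\{\Phi(1,m),\Phi(\alpha,\nu)\}.$$
Since $m\le8n_0+\nu$, this is the claimed bound.

*Case 3: SL with $b=\infty$.* Use $m=8n_0$ tree chains with $k=3T+1$ and $Z=\varnothing$. The dimension used is $O(n_0T^4\Lambda)$. Assign the layers as follows.

| Layers | Held as | Blocks | Not seen by |
|---|---|---|---|
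| $j\equiv1 \pmod 3$ | core data | $m$ | the server, on unexposed chains |
| $j\equiv2 \pmod 3$ | specific data of group 1 | $1$ | group 2 |
| $j\equiv0 \pmod 3$ | specific data of group 2 | $1$ | group 1 |

Again, at most $m/8$ chains have their core sample in $\mathcal D_0$. Consider any other chain and fix all the rest. Order each round as server, group 2, group 1, and pad each message to $W$ bits. The speaker in position $j$ does not see $\pi_j$, and the server outputs in position $k$.

Lemma 5 bounds the decoding probability by $1/8$. Now (3) gives $c\min\{\Phi(1,n_0),\Phi(\alpha,1)\}$.

In every case the loss is fixed in advance, and the bound holds on average over the maps. It therefore holds for some choice of distributions. ∎

### C. Proof of Lemma 4

We use the density-restoring partition of [15], which was applied to pointer chasing in [16].

We maintain a product set $X\times Y$ on which the inputs are conditionally uniform. Some cells are declared *fixed* and are constant on this set. The others are *free*. Each player's set is kept *dense*: any $f$ free cells take any prescribed values with probability at most $(2/|\mathcal V|)^f$. Initially all cells are free.

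*Few cells become fixed.* Define the deficiency of $X$ as
$$(\text{number of Alice's free cells})\cdot\log_2|\mathcal V|-\log_2|X|\ \ge0.$$
When Alice speaks, restrict $X$ to the inputs consistent with her message. The expected increase in deficiency is the conditional entropy of the message, which is at most its expected length.

Next partition this new $X$. While a remainder $X'$ is nonempty, choose a maximal set $S$ of free cells, possibly empty, that takes some value with probability at least $(2/|\mathcal V|)^{|S|}$ in $X'$. Remove the inputs with that value as one part, and declare $S$ fixed on it. Maximality makes the part dense. Its deficiency exceeds that of $X$ by at most $\log_2(|X|/|X'|)-|S|$.

Keep the part containing the true input. The logarithm has expectation at most $\int_0^1\log_2(1/a)\,da<2$. Treat Bob's messages in the same way. Deficiencies start at zero and remain nonnegative, so at most $W+2r$ cells are fixed in expectation.

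Call a chain *light* if each of its tables has at most $tM/8$ fixed cells. The expected number of chains that are not light at the end is at most $8(W+2r)/(tM)$.

*Light chains advance slowly.* A state is *resolved* in a table if all $t$ cells that it reads are fixed. By the arithmetic–geometric mean inequality, each table of a light chain resolves at most $(M/8)^t$ states. If a given state $v$ reads $f\ge1$ free cells, density gives, for every $v'$,
$$\Pr[\pi_\tau(v)=v']\le|\mathcal V|^{f-1}(2/|\mathcal V|)^f\le(2/M)^t.\tag{4}$$

The *frontier* of a chain is the first $j$ for which $v_{j-1}$ is unresolved in the table of layer $j$. It starts at 1. The current product set determines both the frontier and $v_{j-1}$.

At any of the $r+1$ stages, say that a *jump* occurs if the chain is light, its frontier is $j<k$, and $v_j$ is resolved in the table of layer $j+1$. By (4), this has conditional probability at most $4^{-t}$. A message fixes cells of only one player, so without a jump it advances the frontier by at most one.

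Thus a chain that ends light and never jumps has final frontier $j\le k-1$, with $v_{j-1}$ and $v_j$ both unresolved. One of the layers $j,j+1$ belongs to Alice. The state entering that layer is determined by the final product set and Bob's input. Given these, Alice's input is uniform on a dense set. Whenever that state is unresolved, (4) shows that Bob guesses its image with probability at most $(2/M)^t\le4^{-t}$.

The probability that a chain ends light and is guessed correctly is therefore at most $(r+2)4^{-t}\le1/8$. ∎

### D. Proof of Lemma 5

The proof uses the repetition idea of [14]. Fix an integer $t\ge1$. Consider players $j,\dots,k$ with fixed message lengths totaling at most $a$, and $u$ distinct starting nodes of depth $j-1$. We claim that the probability $p$ that all $u$ paths avoid $Z$ and all their endpoints are guessed satisfies
$$p\le2^{(k-j)a/t}\Big(\frac{1+(k-j)t}M\Big)^u.\tag{5}$$
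We may assume that no starting node is in $Z$. For $j=k$, the player guesses $u$ unseen uniform pointers, so $p\le M^{-u}$.

For $j<k$, run the protocol with $t$ independent copies of $\pi_j$ and the same later layers. By Jensen's inequality, all runs succeed with probability at least $p^t$. Player $j$ sends the same message in every run. Replacing it by one uniformly random string leaves success probability at least $2^{-a}p^t$.

Fix this string and the copies of $\pi_j$. What remains is a protocol for players $j+1,\dots,k$, of length at most $ta$, starting from the $u'$ distinct children reached. With $\rho=(1+(k-j-1)t)/M$, induction gives
$$2^{-a}p^t\le2^{(k-j-1)a}\,\mathbb E\rho^{u'}.$$
Each of the $ut$ pointer draws repeats an earlier child with conditional probability at most $t/M$. Hence $\mathbb E\rho^{u'}\le(\rho+t/M)^{ut}$, which proves (5).

Taking $j=u=1$, $a=kW$ and $t=k^2W$ gives $p\le2kt/M=1/8$. ∎

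### E. Proof of Corollary 1

Clearly $\mathcal E_{\rm DS}\le\mathcal E_{\rm SL}$. If $\alpha n_0\le1+w$, the DS rate is within a factor of two of $\Phi(\alpha,1+w)$, so the two rates agree.

Otherwise, the DS rate is within a factor of two of $\Phi(\alpha,\alpha n_0)$. Its smooth branch, $LD^2/(T^2n_0)$, equals that of $\Phi(1,n_0)$. This branch is active whenever $LD\le GT$.

Its Lipschitz branch is smaller than those of $\Phi(1,n_0)$ and $\Phi(\alpha,1+w)$ by factors of $\alpha^{-1/2}$ and $\sqrt{\alpha n_0/(1+w)}$, respectively. The product of these factors is at most $\sqrt{n_0}$, so the smaller is at most $n_0^{1/4}$. ∎

### F. Proof of Theorem 3

*Upper bounds.* Rescale so that $L=\Delta=1$, and let $\kappa=2^\Lambda$. Choose a leader as in Section II-B. Put $g_s=\beta\ell(\cdot,s)$, $g=\mathbb Eg_s$ and $A=\beta\sqrt{m+1}$.

In the first round, the clients send their contributions to $\nabla F(0)$, rounded and reduced modulo 4 in each coordinate. Since $\|\nabla F(0)\|\le\sqrt2$, the server recovers this gradient to any inverse-polynomial accuracy, and it broadcasts the result. The leader thus obtains $p_0$ with $\|p_0-\nabla g(0)\|\le\zeta$, where $\zeta^2=\beta^2/(2A)$.

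Starting from $x_0=0$, the leader takes $m+1$ steps with the recursive estimator of [17], using each sample once:
$$x_{j+1}\in\arg\min_x\Big\{h(x)+\langle p_j,x\rangle+\frac{5A}2\|x-x_j\|^2\Big\},$$
$$p_{j+1}=p_j+\nabla g_{s_j}(x_{j+1})-\nabla g_{s_j}(x_j)\quad(j<m).$$
The minimum exists because $h\ge\inf F-g$ and $g$ is $\beta$-smooth.

Let $z_j=x_{j+1}-x_j$, $e_j=p_j-\nabla g(x_j)$, and $\Sigma=\zeta^2/\beta^2+\sum_j\mathbb E\|z_j\|^2$. The errors form a martingale, so $\mathbb E\|e_j\|^2\le\beta^2\Sigma$. Minimality and smoothness give
$$F(x_{j+1})\le F(x_j)-2A\|z_j\|^2+\|e_j\|\|z_j\|.$$
Summing and applying Cauchy–Schwarz yields $2A\Sigma-1\le1+A\Sigma$, so $\Sigma\le2/A$.

The optimality condition gives $\|\nabla F(x_{j+1})\|\le6A\|z_j\|+\|e_j\|$. A uniformly chosen iterate $x\in\{x_1,\dots,x_{m+1}\}$ therefore satisfies
$$\mathbb E\|\nabla F(x)\|^2\le49\beta^2\Sigma\le\frac{98\beta}{\sqrt{m+1}}.$$

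Also $\mathbb E\|x\|^2\le(m+1)\Sigma\le2\kappa^2$. The leader returns $0$ if $\|x\|>\kappa^3$, and otherwise returns $x$ to accuracy $1/\kappa$. This uses $O(d\Lambda)$ bits and changes only the constant. The two choices of leader, together with (2), give the upper bounds.

*A function affine in the pointers.* For the lower bound, take one tree chain with $k=3T+1$ and $M$ as in Lemma 5. Put $\theta=1/(40k^2)$, and use codewords with $\mu=\theta^3/8$. Then $d_0=O(k^{13}\Lambda)$ and $kd_0\le d$.

Choose a $C^2$ function $\phi$ that vanishes on $(-\infty,\theta]$, with $0\le\phi'\le1$, $\phi'=1$ on $[2\theta,\infty)$, and $|\phi''|\le2/\theta$. Let $R_\rho$ be a radial, 1-Lipschitz $C^2$ map that is the identity on the ball of radius $\rho$. Choose it to take values of norm at most $2\rho$ and to have second derivative $O(1/\rho)$.

For $z\in\mathbb R^{d_0}$, with $v$ ranging over the nodes of depth $j-1$, define
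$$a_j(z)=\big(\phi(\langle R_1(z),\varphi(v)\rangle)\big)_v,\qquad \Pi_j(z)=\sum_va_j(z)_v\,\varphi(\pi_j(v)).$$
With the constant $y_0=\varphi(v_0)$, set
$$U=\frac12\sum_{j=1}^k\big(\|y_j\|^2+\|a_j(y_{j-1})\|^2\big),\qquad B_j=\langle R_{14k}(y_j),\Pi_j(y_{j-1})\rangle,\qquad f=U-\sum_jB_j.$$
The function $U$ does not depend on the pointers.

Call $v$ *active* at $z$ if $\langle R_1(z),\varphi(v)\rangle\ge\theta$. If $n$ nodes are active, then $n\theta^2\le4(1+n\mu)$, so $n\le8/\theta^2$. Distinct nodes have distinct children. Hence the Gram matrices of the active codewords, and of their images under $\pi_j$, are within $n\mu\le\theta$ of the identity in operator norm. Writing $\Pi_j'$ for the Jacobian, we get
$$\|\Pi_j\|\le3,\qquad\|\Pi_j'\|\le1+\theta,\qquad\big\|\nabla\tfrac12(\|a_j\|^2-\|\Pi_j\|^2)\big\|\le3\theta.\tag{6}$$
In particular, $f(0)-\inf f\le5k$.

Each active term has Hessian norm $O(k/\theta)$. Thus $U$ and any sum of distinct $B_j$ are $O(k^7)$-smooth. This remains true when the vectors $\varphi(\pi_j(v))$ are replaced by arbitrary unit vectors. The resulting $B_j$ also have bounded gradients.

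*Stationary points reveal the path.* By (6),
$$\nabla_{y_j}f=y_j-R_{14k}'(y_j)^\top\Pi_j(y_{j-1})-\Pi_{j+1}'(y_j)^\top\big(R_{14k}(y_{j+1})-\Pi_{j+1}(y_j)\big)+\xi_j,$$
where $\|\xi_j\|\le3\theta$. The last two terms are absent for $j=k$.

Suppose $\|\nabla f(y)\|\le\theta$, and note that $(1+\theta)^k\le2$. First, $\|y_j\|\le7+(1+\theta)\|y_{j+1}\|$, with $y_{k+1}=0$. So every $\|y_j\|\le14k$, where $R_{14k}$ is the identity.

Next, the residuals $r_j=y_j-\Pi_j(y_{j-1})$ satisfy $\|r_j\|\le4\theta+(1+\theta)\|r_{j+1}\|$, with $r_{k+1}=0$. So $\|r_j\|\le8k\theta$.

Finally, $\Pi_j(\varphi(v_{j-1}))=\phi(1)\varphi(v_j)$ and $|1-\phi(1)|\le2\theta$. Therefore
$$\|y_j-\varphi(v_j)\|\le10k\theta+(1+\theta)\|y_{j-1}-\varphi(v_{j-1})\|.$$
It follows that $\|y_k-\varphi(v_k)\|\le20k^2\theta=1/2$. Distinct codewords are more than 1 apart, so $y_k$ determines $v_k$.

*Hiding the core.* Assign the layers as in Case 3 of Appendix B. Put
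$$\delta=\min\Big\{\alpha,\frac1{8kd_0\sqrt{n_0}}\Big\},\qquad\delta'=(1-\alpha)\delta.$$

If group $i$ carries specific mass $\beta_i\ge\alpha/3$, its specific distribution is a single sample. That sample has loss $\delta'U-(\delta'/\beta_i)\sum B_j$, summed over the group's layers.

A core sample has loss $\delta'U-\sum\tilde B_j$, summed over the core layers. Here $\tilde B_j$ replaces each $\varphi(\pi_j(v))$ by a random vector with independent coordinates $\pm d_0^{-1/2}$ and mean $\delta\varphi(\pi_j(v))$, independently over $v$. The sample records only these random vectors. Then $F=\delta'f$, all losses are $O(k^7)$-smooth, and their gradients have bounded differences.

Give the server $n_0$ core samples and both specific samples, from which it can generate $\mathcal D_0$. For one node and one coordinate, it sees $n_0$ signs of mean $+\delta$ or $-\delta$. The two laws have Hellinger affinity $(1-\delta^2)^{n_0/2}$, so their total variation distance is at most $\delta\sqrt{n_0}$.

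We can therefore generate these signs by first tossing a coin that is independent of the pointers. With probability at least $1-\delta\sqrt{n_0}$, it selects a law common to both hypotheses. Let $Z$ be the set of nodes at which some coin does not select the common law. The path meets $Z$ with probability at most $kd_0\delta\sqrt{n_0}\le1/8$.

Condition on $Z$, its pointers and the server's core samples. All other pointers remain independent and uniform, so Lemma 5 applies as in Case 3. The protocol finds $v_k$ with probability at most $1/4$. Hence
$$\mathbb E\|\nabla F(\hat x)\|^2\ge\tfrac34(\delta'\theta)^2.$$

The instance has smoothness $O(k^7)$ and initial gap at most $5k\delta'$. Rescaling these to $L$ and $\Delta$ gives error at least $cL\Delta\,\delta k^{-12}$. Since $\delta\ge c\min\{\alpha,n_0^{-1/2}\}/(k^{14}\Lambda)$, the theorem follows. ∎
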